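# A short proof of Chubanov's theorem on linear optimization under conditions on optimal solutions

Claude

*Autonomous unpublished manuscript*

### Abstract

Chubanov gave a polynomial algorithm for $\min\{c^Tx : Ax=b,\ x\ge\mathbf 0\}$ that is strongly polynomial when the problem is infeasible or has an optimal solution with $x_j\in\{0\}\cup[\alpha_j,\alpha_j2^{p(n)}]$ for all $j$. Here the numbers $\alpha_j>0$ and the polynomial $p$ are given, and $A$ and $c$ are unrestricted. We give a short, self-contained proof of this result with the same bound of $O(n^5p(n))$ operations. Our algorithm combines perceptron steps with ratio tests along the projected cost vector, and its numbers keep polynomial size without rounding. Under the same assumption, a change in the scaling rule lowers the bound to $O(n^4(p(n)+\log n))$.

**Keywords:** Linear programming, strongly polynomial algorithm, perceptron, scaling.

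## 1 Introduction

This paper gives a new proof of the main complexity result of Chubanov [4]. The result concerns linear programs in standard form for which, unless they are infeasible, some optimal solution has each nonzero component in a known interval with endpoint ratio at most $2^{p(n)}$. Such programs can be solved in strongly polynomial time, by a method that is polynomial for all linear programs. Examples are programs with a 0-1 optimal solution, treated earlier in [3], and Markov decision problems with a fixed discount factor, first solved in strongly polynomial time by Ye [18]. In contrast to the theorem of Tardos [16], nothing is required of the coefficient matrix.

The proof in [4] repeatedly halves an upper bound on a variable. We keep this scheme, which also appears in [5], and replace the procedure that finds the variable. In [4] that procedure moves $n$ points at once, maintains a distance estimate for each, transfers the estimates across scalings, and adjusts an upper bound on the optimal value. A second version with rounding is then needed to control the sizes of the numbers. Our procedure moves one point and counts how often each nonnegativity constraint is used. Its analysis consists of two expansions of a squared distance.

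Two later developments bear on the result. The interior point method of Allamigeon et al. [2] covers programs whose basic solutions have their nonzero entries in such intervals. The initialization and rounding needed to make that method strongly polynomial are developed by Dadush et al. [6]. More recently, Li, Tang, and Fang [10] report a strongly polynomial algorithm for general linear programming, due to OpenAI, and reduce the exponent of its running time to 50. These general algorithms imply the qualitative statement proved here, but their proofs are far longer and do not give its running time. We use none of these results.

Our ingredients are classical. Steps along the normal of a violated constraint, analyzed through the distance to a solution, come from the relaxation method [1, 11] and the perceptron [12]. Peña and Soheili [13] use projected perceptron steps within Chubanov's scheme for feasibility problems. Switching between constraint steps and objective steps goes back to Polyak [14], and a short step along the projected cost vector is used in [4] to lower the bound on the optimal value. What we add is the use of a full step to the boundary. It makes a perceptron step available in every iteration, removes the need to estimate the optimal value, and keeps the numbers small.

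Section 2 states the assumptions and the linear algebra we need. Sections 3.1 and 3.2 contain the whole proof. Section 3.3 gives two extensions, on which the main theorem does not depend.

## 2 Formulation of the problem and preliminaries

We write $\mathbf e_j$ for the $j$th unit vector and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors, including strict ones, are componentwise. Logarithms are binary. A subscript $J$ selects the components or columns with indices in $J$.

### 2.1 Formulation of the problem

Consider
$$\min\{c^Tx : Ax=b,\ x\ge\mathbf 0\},\tag{2.1}$$
where $A$ is a real $m\times n$ matrix with $m\le n$. Running time means the number of arithmetic operations, comparisons, and assignments. An algorithm is *strongly polynomial* if its running time is polynomial in $n$ and, on rational input, all its numbers have binary size polynomial in the size of the input.

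Chubanov's condition is the following, for given $\alpha_j>0$ and a given polynomial $p$.

**(I)** The problem is infeasible, or it has an optimal solution $x^*$ with $x_j^*\in\{0\}\cup[\alpha_j,\alpha_j2^{p(n)}]$ for all $j$.

By increasing $p$, we may take $p(n)$ to be a positive integer. Allowing $\alpha_j=0$ would add nothing, since such a variable can be deleted. We work with a more flexible condition, for given $0<\alpha_j\le\omega_j$.

**(II)** The problem is infeasible, or it has an optimal solution $x^*$ with $x_j^*\in\{0\}\cup[\alpha_j,\omega_j]$ for all $j$.

The running time will be expressed through
$$L=\sum_{j=1}^n\left\lceil\log\frac{2\omega_j}{\alpha_j}\right\rceil .$$

### 2.2 Orthogonal projections

Suppose that $H=\{x:Ax=b\}$ is nonempty. Let $P$ be the orthogonal projection onto $\ker A$, and let $x^0$ be the point of $H$ nearest to the origin. If $\bar Ax=\bar b$ is an equivalent subsystem with independent rows, then
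$$P=I-\bar A^T(\bar A\bar A^T)^{-1}\bar A,\qquad x^0=\bar A^T(\bar A\bar A^T)^{-1}\bar b .$$
(If $A=0$, then $P=I$ and $x^0=\mathbf 0$.) Gaussian elimination decides whether $H$ is empty and computes $P$ and $x^0$ in time $O(n^3)$. On rational input it can be done with numbers of polynomial size [8].

For $x,z\in H$ we have $P(x-z)=x-z$. Since $P$ is symmetric,
$$(Pw)^T(x-z)=w^T(x-z)\qquad\text{for all }w\in\mathbb R^n.\tag{2.2}$$
Also $\|P\mathbf e_j\|\le1$, and $\|x^0-z\|=\|Pz\|\le\|z\|$ for $z\in H$.

## 3 Polynomial algorithm for linear optimization

### 3.1 Basic procedure

Let $z$ be an unknown optimal solution and let $x\in H$. If $x_j\le0$, a small step along $P\mathbf e_j$ brings $x$ closer to $z$, provided that $z_j$ is large. The distance cannot keep falling, so an index that is used often must have small $z_j$. If instead $x>\mathbf 0$, we slide along $-Pc$ until a component vanishes. The slide ends at a feasible point, so it cannot pass the optimal level and does not take us farther from $z$.

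**Algorithm 3.1**

*Input:* A problem (2.1) with $H\neq\emptyset$, a step length $\eta>0$, and a positive integer $T$.

*Output:* A feasible point $x$, or a vector $N$ of nonnegative integers with sum $T$.

Set $x:=x^0$, $d:=Pc$, and $N:=\mathbf 0$. Repeat the following two steps $T$ times, and then return $N$.

1. If $x>\mathbf 0$ and $d\le\mathbf 0$, return $x$. If $x>\mathbf 0$ and $d\not\le\mathbf 0$, *slide*:
$$x:=x-td,\qquad\text{where } t=\min\{x_i/d_i : d_i>0\}.$$
2. Choose $j$ with $x_j\le0$. Set $x:=x+\eta P\mathbf e_j$ and $N_j:=N_j+1$.

All iterates lie in $H$. A slide ends at a feasible point with a zero component, so the index in step 2 always exists.

**Lemma 3.1** *Suppose that the problem has an optimal solution $z$. If Algorithm 3.1 returns a point $x$, then $x$ is optimal. If it returns $N$, then*
$$2\eta\,N^Tz\le\|z\|^2+T\eta^2.\tag{3.1}$$

**Proof.** Suppose that $x$ is returned. Since $d\le\mathbf 0$, the point $x-td$ is feasible for every $t\ge0$, and its cost is $c^Tx-t\|d\|^2$. The problem is bounded, so $d=\mathbf 0$. Now (2.2) gives $c^Tx=c^Tz$.

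For the second claim we follow $\|x-z\|^2$, which is initially at most $\|z\|^2$. The endpoint $x'=x-td$ of a slide is feasible, so (2.2) gives $d^T(x'-z)=c^T(x'-z)\ge0$. As $t>0$,
$$\|x-z\|^2=\|x'-z\|^2+2t\,d^T(x'-z)+t^2\|d\|^2\ \ge\ \|x'-z\|^2 .$$
Thus step 1 does not increase the distance. In step 2, (2.2) and $x_j\le0$ give
$$\|x+\eta P\mathbf e_j-z\|^2=\|x-z\|^2+2\eta(x_j-z_j)+\eta^2\|P\mathbf e_j\|^2\ \le\ \|x-z\|^2-2\eta z_j+\eta^2 .$$
Summing over the $T$ iterations yields $0\le\|z\|^2-2\eta N^Tz+T\eta^2$. ∎

**Lemma 3.2** *Algorithm 3.1 runs in time $O(n^3+nT)$. On rational input, the sizes of its numbers are polynomial in the size of $(A,b,c,\eta)$ and in $\log T$.*

**Proof.** Once $P$, $x^0$, and $d$ are known, each iteration takes time $O(n)$. At every moment,
$$x=v-\tau d,\qquad v=x^0+\eta PN,$$
where $\tau$ is the sum of the values $t$ used so far. The vector $v$ has polynomial size because $N$ has integer entries between $0$ and $T$. Initially $\tau=0$, and a slide changes it to
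$$\tau+\min_{d_i>0}\frac{v_i-\tau d_i}{d_i}=\min_{d_i>0}\frac{v_i}{d_i},$$
which does not depend on its previous value. Hence $\tau$, $x$, and $t$ have polynomial size as well. ∎

**Remark.** It is not even necessary to reduce fractions. One can store $x^0$, $\eta P$, and $v$ over a fixed common denominator and obtain $\tau$ and $x$ from the formulas above, still in time $O(n)$ per iteration.

### 3.2 Algorithm

The main algorithm keeps a set $J$ of variables that may still be nonzero and an upper bound $u_j$ on each of them.

**Algorithm 3.2**

*Input:* A problem (2.1) satisfying (II), with the numbers $\alpha_j$ and $\omega_j$.

*Output:* An optimal solution, or the answer "infeasible".

Set $J:=\{1,\dots,n\}$, $u:=\omega$, $\eta:=1/(2n)$, and $T:=4n^3$. Repeat the following *round*.

1. If $b$ is not in the span of the columns of $A_J$, return "infeasible". Otherwise, if $J=\emptyset$, return $\mathbf 0$.
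2. With $U=\operatorname{diag}(u_J)$, apply Algorithm 3.1 to
$$\min\{(Uc_J)^Tx : A_JUx=b,\ x\ge\mathbf 0\}.\tag{3.2}$$
If it returns a point $x$, return $Ux$, extended by zeros outside $J$.
3. Otherwise choose $j\in J$ with the largest $N_j$ and set $u_j:=u_j/2$. If now $u_j<\alpha_j$, remove $j$ from $J$.

**Theorem 3.1** *Algorithm 3.2 solves every problem satisfying (II) in time $O(n^4L)$. On rational input, the sizes of its numbers are polynomial in the size of the input and in $L$.*

**Proof.** Every round except the last halves some $u_j$. Index $j$ leaves $J$ after at most $\lceil\log(2\omega_j/\alpha_j)\rceil$ halvings, so there are at most $L+1$ rounds. By Lemma 3.2, each takes time $O(n^4)$. Only $J$ and $u$ pass from one round to the next, and $u_j=\omega_j2^{-h}$ for an integer $0\le h\le L$. The claim about sizes therefore also follows from Lemma 3.2.

Every returned point is feasible, so the answer is correct for an infeasible problem. For a feasible problem, fix $x^*$ as in (II). We show that at the start of every round
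$$x_j^*\le u_j\quad(j\in J),\qquad x_j^*=0\quad(j\notin J).\tag{3.3}$$
This is true in the first round. Assume it for the current round. Then step 1 does not answer "infeasible", and if it returns $\mathbf 0$, then $x^*=\mathbf 0$.

The map $x\mapsto Ux$ preserves costs and identifies the feasible points of (3.2) with the feasible points of (2.1) that vanish outside $J$. So $z=U^{-1}x^*_J$ is optimal for (3.2), and its components lie in $[0,1]$. By Lemma 3.1, a point returned in step 2 is optimal.

In step 3 we have $N_j\ge T/n=4n^2$. Since $z\ge\mathbf 0$, inequality (3.1) gives
$$4nz_j\le2\eta N^Tz\le n+T\eta^2=2n .$$
Thus $z_j\le1/2$, and $x_j^*\le u_j$ still holds after the halving. If the new $u_j$ is less than $\alpha_j$, then $x_j^*=0$ by (II). Hence (3.3) is preserved. ∎

We can now deduce both assertions of [4, Theorem 3.2], with Algorithm 3.2 in place of the algorithm given there.

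**Theorem 3.2** *Algorithm 3.2 yields a polynomial algorithm for linear programming with rational data. For problems satisfying (I), it is strongly polynomial and runs in time $O(n^5p(n))$.*

**Proof.** Under (I), take $\omega_j=\alpha_j2^{p(n)}$. Then $L=n(p(n)+1)$, and Theorem 3.1 applies.

Now consider an arbitrary rational problem in standard form. Use Gaussian elimination to discard redundant equations or detect inconsistent ones, and clear denominators. Let $M\ge1$ bound the absolute values of the entries of $A$ and $b$, and put $\Delta=(nM)^n$. By Cramer's rule, each nonzero component of a basic feasible solution is a ratio of nonzero integers of absolute value at most $\Delta$. A feasible, bounded problem has a basic optimal solution [15]. So every problem that is not unbounded satisfies (II) with $\alpha_j=1/\Delta$ and $\omega_j=\Delta$, and Theorem 3.1 solves it in polynomial time.

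In particular, taking $c=\mathbf 0$ decides feasibility in polynomial time. A feasible problem is unbounded exactly when the system $Ar=\mathbf 0$, $c^Tr=-1$, $r\ge\mathbf 0$ is feasible [15]. Two feasibility tests therefore detect infeasibility and unboundedness, and a third run solves the remaining case. ∎

### 3.3 Extensions

Step 3 uses only the largest entry of $N$. Using all entries saves a factor of order at least $n/\log n$ in the bound. The idea is to enclose $x^*$ in a shrinking simplex, as in the method of Yamnitsky and Levin [17], and to rescale in many directions at once, as in [7, 9].

**Theorem 3.3** *A problem satisfying (II) can be solved in time $O(n^3(L+n\log n))$, with sizes bounded as in Theorem 3.1. Under (I) the time is $O(n^4(p(n)+\log n))$. In particular, it is $O(n^4\log n)$ for problems that are infeasible or have a 0-1 optimal solution.*

**Proof.** Start Algorithm 3.2 with $u:=n\omega$, $\eta:=1/(5n)$, and $T:=25n^2$. In step 3, set
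$$u_j:=u_j\,\frac{5n^2+5n}{5n^2+N_j}\qquad\text{for all }j\in J,$$
and then remove from $J$ every $j$ with $u_j<\alpha_j$.

For a feasible problem we add to (3.3) the invariant $\sum_{j\in J}x_j^*/u_j\le1$, which holds initially. It gives $\sum_jz_j\le1$ and hence $\|z\|\le1$, so (3.1) yields $N^Tz\le5n$. After the update, the sum in the invariant is
$$\sum_{j\in J}z_j\,\frac{5n^2+N_j}{5n^2+5n}\le1 .$$
This also implies $x_j^*\le u_j$, so the removals are justified. Correctness follows as before.

Each update divides $u_1\cdots u_n$ by
$$\prod_{j\in J}\frac{1+N_j/(5n^2)}{1+1/n}\ \ge\ \frac{1+T/(5n^2)}{e}=\frac6e>2 .$$
An individual $u_j$ is divided by at most $6$, and only while $u_j\ge\alpha_j$. So $u_j\ge\alpha_j/6$ throughout, and there are at most $\sum_j\log(6n\omega_j/\alpha_j)=O(L+n\log n)$ updates. Each round takes time $O(n^3)$ and multiplies each $u_j$ by a fraction of size $O(\log n)$. Lemma 3.2 then bounds the sizes. ∎

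In [4] the algorithm is also used to compute lower bounds for problems that need not satisfy (II). Our proof covers this use too. Call a feasible point $z$ *admissible* if $z_j\in\{0\}\cup[\alpha_j,\omega_j]$ for all $j$.

**Corollary 3.1** *For any problem (2.1) and any given $0<\alpha_j\le\omega_j$, one can, in time $O(n^3(L+n\log n))$, either find a feasible point that costs no more than any admissible point or conclude that no admissible point exists.*

**Proof.** Run the algorithm of Theorem 3.3, whose time bound did not use (II). Record, in the original variables, the endpoints of all slides and the returned point, if there is one. If Algorithm 3.1 returns a point with $d\neq\mathbf 0$, also record a point of cost at most $-\sum_j|c_j|\omega_j$ on the feasible ray $x-td$, $t\ge0$. Output the cheapest recorded point. If nothing was recorded, report that no admissible point exists.

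Suppose that an admissible point $x^*$ is strictly cheaper than every recorded point, a condition that is vacuous if there are none. The proof of (3.1) used optimality only to compare $z$ with the endpoints of slides. So the invariants hold for this $x^*$, and the answer "infeasible" does not occur.

There are three ways to stop. If $J=\emptyset$, the returned point is $x^*$. If $d=\mathbf 0$, the returned point has cost $c^Tx^*$ by (2.2). If $d\ne\mathbf 0$, the point recorded on the ray has cost at most $c^Tx^*$. Each case contradicts the choice of $x^*$. ∎

For example, take an integer program with constraints $Ax=b$ and $0\le x_j\le\omega_j$, where the $\omega_j$ are positive integers. Add slack variables with the same upper bounds, and set all lower thresholds to $1$. Every integer solution is then admissible. The corollary either shows that there is no integer solution or gives a point of the linear relaxation whose cost is a lower bound on the integer optimum.

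## 4 Conclusions

Chubanov's theorem follows from the single inequality (3.1) and the halving of upper bounds. The objective function enters only through a ratio test, which neither increases the distance to an optimal solution nor lets the sizes of the numbers accumulate. Under condition (I), the same inequality also gives the improved running time $O(n^4(p(n)+\log n))$.
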